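# Learning a Radial Kernel Saturates at Smoothness $d/2+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression in which the kernel is learned, together with the predictor, from the convex hull of all Gaussian kernels. We determine the convergence rate of this method on convex bodies in $\mathbb R^d$ and show that it is not minimax optimal for smooth targets. For an open class of smooth targets that includes every nonconstant affine function, the excess risk is at least of order $n^{-(d+2)/(2d+2)}$, simultaneously for all values of the regularization parameter. A matching upper bound shows that the method benefits from smoothness exactly up to order $d/2+1$. We also show that, for these targets, the learned kernel has the cusp of a Laplace kernel.

**Keywords:** multiple kernel learning, Gaussian kernels, learning rates, saturation

## 1. Introduction

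The accuracy of a kernel method depends heavily on its kernel. Multiple kernel learning (MKL) makes this choice part of training, by minimizing the regularized empirical risk over both the predictor and a convex set of kernels (Lanckriet et al., 2004; Micchelli and Pontil, 2005). A canonical set is the convex hull of the Gaussian kernels of all bandwidths (Argyriou et al., 2005). Its closure contains every normalized continuous radial kernel that is positive definite in all dimensions, including the Laplace and Matérn kernels (Schoenberg, 1938).

Ying and Zhou (2007) proved that Gaussians with flexible bandwidths are learnable and gave polynomial rates for Sobolev targets. Further bounds, which cover convex hulls, are due to Ying and Campbell (2009), Lei and Ding (2014) and Micchelli et al. (2016). These analyses use global complexity measures and give no rate faster than $n^{-1/2}$. The minimax rate for smoothness $s$ is $n^{-2s/(2s+d)}$ (Stone, 1982), and a single Gaussian tuned by validation attains it up to logarithms (Hamm and Steinwart, 2021). It is natural to ask whether convex kernel learning does as well for every $s$.

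We show that it does not, and we find its exact limit. The predictor can lower its penalty by bending away from the target in a thin layer along the boundary of the domain. This costs $n^{-(d+2)/(2d+2)}$, and no choice of the regularization parameter avoids the cost. To our knowledge, no lower bound beyond the minimax one was known for this method.

Fast rates for MKL are known for finite families of weakly dependent kernels (Koltchinskii and Yuan, 2010; Suzuki and Sugiyama, 2013). Those results do not apply here, because Gaussian reproducing kernel Hilbert spaces (RKHSs) are nested. The closest negative results are the boundary bias of smoothing splines (Rice and Rosenblatt, 1983) and the saturation of kernel ridge regression (Li et al., 2023). Both concern a fixed kernel of finite smoothness, and a smoother kernel relieves both. In our setting the learner is free to choose an analytic kernel, but the objective favors a rough one.

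**Outline of contributions.**

- We prove a lower bound of order $n^{-(d+2)/(2d+2)}$ that holds for all regularization parameters at once, down to the interpolation limit.
- We prove a matching upper bound, which identifies $d/2+1$ as the critical smoothness.
- We show that the learned kernel satisfies $1-k(r)\asymp r$ at small distances $r$, down to the scale $n^{-1/(2d+2)}$.

Section 2 defines the method, and Section 3 studies its penalty without noise. Section 4 contains the three main theorems, and Section 5 lists the remaining questions. The lemmas are proved in the appendices.

## 2. Problem Setting: Learning a Radial Kernel

Let $B$ be the closed unit ball of $\mathbb R^d$. Let $D$ be compact and star-shaped with respect to a ball, as is every convex body. The method is invariant under translation and scaling of the inputs, so we may assume that $D\subset\rho B$ and
$$aD+a'B\subset(a+a')D\qquad(a,a'\ge0).\tag{1}$$

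We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where $y=f^*(x)+\varepsilon$. The input has a density on $D$ with values in $[p_0,p_1]\subset(0,\infty)$. The noise satisfies $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^4\mid x]\le b^4$ for some $b>0$.

We write $\|\cdot\|_A$ and $\|\cdot\|_2$ for the Lebesgue $L^2$ norms on a set $A$ and on $\mathbb R^d$. The excess risk of $f$ is comparable to $\|f-f^*\|_D^2$. The empirical $L^2$ norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$, and $|\cdot|$ is the Euclidean norm.

The Gaussian kernel $k_\sigma(x,x')=e^{-|x-x'|^2/2\sigma^2}$ has spectral density $q_\sigma$ and RKHS $\mathcal H_\sigma$, given by
$$q_\sigma(\omega)=(2\pi)^{-d/2}\sigma^de^{-\sigma^2|\omega|^2/2},\qquad \|f\|_{\mathcal H_\sigma}^2=(2\pi)^{-d}\int|\hat f|^2/q_\sigma .\tag{2}$$
Here $\hat f$ is the unitary Fourier transform. A *representation* of $f$ is a series $f=\sum_jf_j$ with $f_j\in\mathcal H_{\sigma_j}$ and finite cost $\sum_j\|f_j\|_{\mathcal H_{\sigma_j}}$. Let $\mathcal H$ be the set of functions that have a representation, and let $\Omega(f)$ be the infimal cost. For a set $A$, put
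$$\Omega_A(f)=\inf\{\Omega(F):F\in\mathcal H,\ F=f\text{ on }A\}.$$

We use the standard sum-of-norms form of MKL:
$$\inf_{(\sigma_j,f_j)}\ \frac1{2n}\sum_{i=1}^n\Big(y_i-\sum_jf_j(x_i)\Big)^2+\lambda\sum_j\|f_j\|_{\mathcal H_{\sigma_j}} .\tag{3}$$
The infimum need not be attained, so a *solution* is any $f_\lambda=\sum_j f_j$ whose objective is within $\lambda/n$ of it. Let $S_\lambda$ be the cost of this representation. The *learned kernel* gives $k_{\sigma_j}$ the weight $\|f_j\|_{\mathcal H_{\sigma_j}}/S_\lambda$.

We have $\sup|f|\le\Omega(f)$, and $\Omega(f(a\,\cdot))=\Omega(f)$ for $a>0$. Moreover, for continuous $u\in L^2$ and $t>0$,
$$\Omega(u)\le Ct^{-d/2}\big\|(1+t|\omega|)^d\hat u\big\|_2 .\tag{4}$$
To see this, split $\hat u$ over the ball $t|\omega|\le1$ and the shells $2^{j-1}<t|\omega|\le2^j$, and apply (2) with bandwidths $t$ and $2^{-j}t$. This representation uses only bandwidths at most $t$.

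The positive constants $c,C$ never depend on $n$, on $\lambda$, or on a variable scale. In Lemmas 1 and 2 they depend only on $D$. Elsewhere they may also depend on the distribution, the confidence level, and other parameters declared fixed.

## 3. Warmup: The Penalty near the Boundary

Fix a smooth even probability density $\varphi$, supported in $B$, whose characteristic function $\Phi$ is nonnegative. A self-convolution will do. Then $\Phi\ge1/2$ on $B$, $1-\Phi(\xi)\asymp\min(1,|\xi|^2)$, and $\Phi$ decays rapidly. Put $\varphi_t=t^{-d}\varphi(\cdot/t)$. By (4), every $u\in L^2$ satisfies
$$\Omega(\varphi_t*u)\le Ct^{-d/2}\big\|(1+t|\omega|)^{-d}\hat u\big\|_2\le Ct^{-d/2}\|u\|_2 .\tag{5}$$

We measure the use of small bandwidths by the seminorm
$$N_t(f)=\inf\sum_jw_t(\sigma_j)\|f_j\|_{\mathcal H_{\sigma_j}},\qquad w_t(\sigma)=\min(1,t/\sigma)^2,$$
where the infimum is over representations of $f$. The first lemma says that smoothing lowers the penalty by a fixed fraction of what it removes. It plays the role of weak decomposability in the analysis of sparse estimators (van de Geer, 2014).

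**Lemma 1.** *For $f\in\mathcal H_\sigma$ and $t>0$,*
$$\Omega(\varphi_t*f)\le(1-cw_t(\sigma))\|f\|_{\mathcal H_\sigma},\qquad \Omega(f-\varphi_t*f)\le Cw_t(\sigma)\|f\|_{\mathcal H_\sigma}.$$
*Hence $\Omega(\varphi_t*f)+cN_t(f)\le\Omega(f)$ and $\Omega(f-\varphi_t*f)\le CN_t(f)$ for all $f\in\mathcal H$.*

The second lemma extends control of a function across the boundary. Put $t_0=1/(4d+8)$.

**Lemma 2.** *For $0<t\le t_0$ there is a countably subadditive seminorm $R_t\le Ct^{d/2}N_t$ on $\mathcal H$, with $R_t(f)\le C\sigma^{d/2}\|f\|_{\mathcal H_\sigma}$ on each $\mathcal H_\sigma$, such that every $h\in\mathcal H$ satisfies*

(a) $\|h\|_{D+2tB}\le C\|h\|_{(1-t)D}+R_t(h)$,

(b) $\Omega_{D+tB}(h)\le C\big(t^{-d/2}\|h\|_{(1-t)D}+N_t(h)\big)$.

Both lemmas are proved in Appendix A.

Define $T_tf(x)=(\varphi_t*f)((1-t)x)$. Dilation invariance gives $\Omega(T_tf)=\Omega(\varphi_t*f)$, and (1) gives $T_th=T_t(h\mathbf 1_D)$ on $D$. By the triangle inequality and (5), all $f,g\in\mathcal H$ and $t\le t_0$ therefore satisfy
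$$\Omega(\varphi_t*f)\ge\Omega_D(g)-\Omega_D(g-T_tg)-Ct^{-d/2}\|f-g\|_D .\tag{6}$$

We next describe the targets in our lower bound. Write $\Lambda g=x\cdot\nabla g$.

**Definition.** The target $f^*$ is *expanding* if it is the restriction to $D$ of some $g\in C_c^\infty(\mathbb R^d)$ such that $\Omega_D(g-\tau\Lambda g)<\Omega_D(g)$ for some $\tau>0$. We then write $\Omega_0=\Omega_D(g)$.

By (4) and a cutoff, $\Omega_D$ is bounded by a multiple of the $C^d$ norm on a neighborhood of $D$. The condition is therefore open in $C^{d+1}$. It holds for the following targets.

- Every nonconstant affine function. Take $\tau=1$, so that $g-\Lambda g=g(0)$ on $D$. Approximating $1$ by $k_\sigma(0,\cdot)$ as $\sigma\to\infty$ gives $\Omega_D(1)=1$, while $|g(0)|<\sup_D|g|\le\Omega_0$.
- Every nonzero homogeneous polynomial of degree $k\ge1$. Take $\tau=1/k$.
- Every smooth function plus a sufficiently steep linear trend. Take $\tau=1$.

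Let $g\in C_c^\infty$. A dyadic frequency decomposition gives $N_t(g)\le Ct^2$. Taylor's formula and (4) give $\Omega\big(g((1\pm t)\cdot)-g\mp t\Lambda g\big)\le Ct^2$. Together with Lemma 1, we obtain for small $t$
$$N_t(g)\le Ct^2,\qquad\Omega_D(g-T_tg)\le C_0t,\tag{7}$$
where $C_0$ depends only on $g$ and $D$.

If the target is expanding, the convex Lipschitz function $t\mapsto\Omega_D(g+t\Lambda g)$ is smaller at $-\tau$ than at $0$. Since $\Omega_{aD}(g)=\Omega_D(g(a\,\cdot))$, it follows for small $t>0$ that
$$\Omega_0-Ct\le\Omega_{(1-t)D}(g)\le\Omega_0-ct,\qquad\Omega_{(1+t)D}(g)\ge\Omega_0+ct .\tag{8}$$

**Proposition 3.** *If $f^*$ is expanding, then for every small $t>0$ there is $F_t\in\mathcal H$ with*
$$\Omega(F_t)\le\Omega_0-ct,\qquad\|F_t-f^*\|_D\le Ct^{d/2+1}.$$

*Proof.* By (8), choose $F_t$ equal to $g$ on $(1-t)D$ with $\Omega(F_t)\le\Omega_0-ct$. By (1), $\varphi_t*F_t=\varphi_t*g$ on $(1-2t)D$. Hence
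$$\Omega(\varphi_t*F_t)\ge\Omega_{(1-2t)D}(g)-CN_t(g)\ge\Omega_0-Ct .$$
Lemma 1 now gives $N_t(F_t)\le Ct$. Since $F_t-g$ vanishes on $(1-t)D$, Lemma 2(a) gives $\|F_t-g\|_D\le Ct^{d/2}N_t(F_t-g)\le Ct^{d/2+1}$. ∎

Thus a squared error of order $t^{d+2}$ buys a saving of order $\lambda t$. At $\lambda\asymp n^{-1/2}$ the two balance at
$$t_n=n^{-1/(2d+2)} .$$
The next section proves that $t_n^{d+2}$ is the true rate, and that lowering $\lambda$ does not help.

## 4. The Exact Convergence Rate

### 4.1 Lower Bound

**Theorem 4.** *Suppose that $f^*$ is expanding and $\mathbb E\varepsilon^2>0$. For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, with probability at least $1-\delta$,*
$$\|f_\lambda-f^*\|_D^2\ge c\,n^{-\frac{d+2}{2d+2}}\qquad\text{for every }\lambda>0\text{ and every solution }f_\lambda .$$

**Remark:** The bound covers any data-dependent choice of $\lambda$, including an oracle choice. It also covers exact minimizers under the squared penalty $\lambda'\Omega(f)^2$, since a nonzero minimizer $f$ solves (3) with $\lambda=2\lambda'\Omega(f)$. In contrast, for bounded noise, a single validated Gaussian learns the same targets at the rate $n^{-1+\xi}$ for every $\xi>0$ (Hamm and Steinwart, 2021).

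The difficult case is small $\lambda$, where narrow Gaussians interpolate the noise. Such spikes can be harmless for prediction (Haas et al., 2023), so we cannot argue that overfitting causes the error. We use instead the following inequality, whose leading constant is asymptotically one. From now on $\varepsilon$ also denotes the vector $(\varepsilon_i)$. Put $z=\varepsilon/|\varepsilon|$ and $z(f)=\sum_iz_if(x_i)$.

**Lemma 5.** *Fix $g\in C_c^\infty$, $\gamma>0$ and $\delta\in(0,1)$, and suppose that $\mathbb E\varepsilon^2>0$. Let $t=\gamma t_n$. For large $n$, with probability at least $1-\delta$, all $f\in\mathcal H$ and $\theta\in[0,1]$ satisfy*
$$\Omega(\varphi_t*f)+\theta z(f-g)\le(1+1/n)\,\Omega(f)+C\big(t^2+t^{-d/2}\|f-g\|_D\big).$$

The proof is in Appendix C.

*Proof of Theorem 4.* Put $h=f_\lambda-g$, $\mu=n\lambda$, $M=\max(\mu,|\varepsilon|)$ and $\theta=|\varepsilon|/M$. Inside Euclidean norms and inner products, we identify a function with its vector of sample values. After division by $\lambda$, the objective is $|y-f|^2/2\mu$ plus the cost, and the tolerance is $1/n$. With probability tending to one, $|\varepsilon|\asymp\sqrt n$ and $|y|\le C\sqrt n$.

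The inputs are almost surely distinct, so the Gram matrix $K_\sigma$ of $k_\sigma$ tends to the identity as $\sigma\to0$. Any vector $u\in\mathbb R^n$ can therefore be interpolated at a cost arbitrarily close to $|u|$. In particular,
$$\Omega(f_\lambda)\le|y|+1/n\le C\sqrt n .\tag{9}$$

Let $t'=\gamma't_n$, with $\gamma'$ to be chosen, and let $v=F_{t'}-g$. As a competitor, take $F_{t'}$ plus an interpolant of $(1-\mu/M)(\varepsilon-v)$. Using $a\le a^2/2M+M/2$, we find that the infimum of the objective is at most
$$\Omega(F_{t'})+\frac{\mu|\varepsilon-v|^2}{2M^2}+\Big(1-\frac\mu M\Big)|\varepsilon-v|\ \le\ \Omega(F_{t'})+\frac{|\varepsilon-v|^2}{2M}+\frac{M-\mu}2 .$$
The loss of $f_\lambda$ satisfies
$$\frac{|\varepsilon-h|^2}{2\mu}\ge\frac{\langle\varepsilon,\varepsilon-h\rangle}M-\frac{\mu|\varepsilon|^2}{2M^2}=\frac{|\varepsilon|^2}{2M}+\frac{M-\mu}2-\theta z(h),$$
where the equality holds both when $M=\mu$ and when $M=|\varepsilon|$. Therefore
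$$\Omega(f_\lambda)-\theta z(h)\le\Omega(F_{t'})+\frac{|v|^2+2|\langle\varepsilon,v\rangle|}{2|\varepsilon|}+\frac1n .$$

The right side does not involve $\lambda$. By Proposition 3, both $\mathbb E|v|^2$ and $\mathbb E\langle\varepsilon,v\rangle^2$ are at most $Cnt'^{\,d+2}$. By Markov's inequality, with probability at least $1-\delta/2$ the right side is at most
$$\Omega_0-ct'+C\sqrt n\,t'^{\,d+2}+Ct'^{\,d/2+1}+1/n,$$
with constants independent of $\gamma'$. We have $\sqrt n\,t'^{\,d+1}=\gamma'^{\,d+1}$. A small fixed $\gamma'$ thus gives a constant $c_1>0$ such that, for large $n$,
$$\Omega(f_\lambda)-\theta z(h)\le\Omega_0-c_1t_n .$$

Now apply Lemma 5 with $t=c_1t_n/(2C_0)$ and confidence parameter $\delta/2$. Together with (6), (7) and (9), it gives
$$\Omega(f_\lambda)-\theta z(h)\ge\Omega_0-c_1t_n/2-C\big(n^{-1/2}+t_n^2+t_n^{-d/2}\|h\|_D\big).$$
Since $n^{-1/2}+t_n^2=o(t_n)$, the last two displays imply $\|h\|_D\ge ct_n^{d/2+1}$. None of the events used depends on $\lambda$. ∎

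### 4.2 Matching Upper Bound

Let $\mathcal B^s(L)$ consist of the restrictions to $D$ of functions $G$ with $\|G\|_2\le L$ and $\|\hat G\mathbf 1_{|\omega|>R}\|_2\le LR^{-s}$ for all $R\ge1$. This is a ball of the Besov space $B^s_{2,\infty}$, which contains the Sobolev space $H^s$.

**Theorem 6.** *There is $A_0$, depending only on $D$, with the following property. Fix $A\ge A_0$, $s>0$, $L>0$ and $\delta\in(0,1)$. Let $\lambda=Ab/\sqrt n$ and $s'=\min(s,d/2+1)$. For large $n$ and every $f^*\in\mathcal B^s(L)$, with probability at least $1-\delta$, every solution satisfies*
$$\|f_\lambda-f^*\|_D^2\le C\ell_n\,n^{-\frac{2s'}{2s'+d}} .$$
*Here $\ell_n=\log n$ if $s=d/2+1$, and $\ell_n=1$ otherwise. The constant and the threshold on $n$ depend only on $D,p_0,p_1,b,A,s,L,\delta$.*

**Remark:** For $s>d/2+1$ this matches Theorem 4. For $s<d/2+1$ it matches the minimax lower bound. The critical smoothness is therefore exactly $d/2+1$.

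The proof needs two estimates, which are established in Appendix D.

**Lemma 7.** *There is $C_2$, depending only on $D$, with the following property. For each $\delta\in(0,1)$ there is a constant $r>0$ such that, for large $n$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

(a) $|\langle\varepsilon,h\rangle_n|\le C_2bn^{-1/2}\big(\Omega_D(h)+r^{-d/2}\|h\|_D\big)$,

(b) $\|h\|_D\le C\|h\|_n+Cn^{-1/2}(\log n)^{3/2}\,\Omega_D(h)$.

*Proof of Theorem 6.* Put $t=n^{-1/(2s'+d)}$, so that $\lambda\asymp t^{s'+d/2}$.

*Approximation.* Let $G$ extend $f^*$ as in the definition of $\mathcal B^s(L)$. Obtain $g$ by truncating $\hat G$ to $|\omega|\le2^J$, where $1/t\le2^J<2/t$. By Markov's inequality, $\|g-f^*\|_n^2\le Ct^{2s}$ with probability at least $1-\delta/2$.

Write $g=\sum_{j=0}^Jg_j$, where $\hat g_j$ is supported in $2^jB$ and $\|g_j\|_2\le C2^{-js}$. Using bandwidth $2^{-j}$ in (2) gives $N_t(g_j)\le Ct2^{j(1+d/2-s)}$.

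Let $\chi\in C_c^\infty$ equal one on $D$. On $D$, the difference $g_j-g_j((1-t)\cdot)$ equals
$$\chi(x)\int_{1-t}^1x\cdot(\nabla g_j)(ax)\,da .$$
The derivatives of this function of order $k\le d$ have $L^2$ norm at most $Ct2^{j(k+1-s)}$. By (4) at scale $2^{-j}$, its penalty is at most $Ct2^{j(1+d/2-s)}$. Summing over $j$, and using Lemma 1 for $g-\varphi_t*g$, we get
$$\Gamma:=N_t(g)+\Omega_D(g-T_tg)\le C\ell_nt^{s'-d/2}.$$

*Estimation.* Put $h=f_\lambda-g$. Lemma 1 and (6) give
$$\Omega_D(g)-\Omega(f_\lambda)+cN_t(f_\lambda)\le\Gamma+Ct^{-d/2}\|h\|_D .$$
Since $N_t(h)\le N_t(f_\lambda)+\Gamma$, Lemma 2(b) yields a constant $c_2>0$, depending only on $D$, with
$$\Omega_D(g)-\Omega(f_\lambda)+c_2\Omega_D(h)\le C\big(\Gamma+t^{-d/2}\|h\|_D\big).\tag{10}$$
Comparing $f_\lambda$ in (3) with the functions equal to $g$ on $D$ gives
$$\tfrac12\|f_\lambda-f^*\|_n^2+\lambda S_\lambda\le\tfrac12\|g-f^*\|_n^2+\langle\varepsilon,h\rangle_n+\lambda\Omega_D(g)+\lambda/n .\tag{11}$$

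Take $A_0=2C_2/c_2$, and apply Lemma 7 with $\delta/2$. For large $n$ we have $t\le r$. Since $S_\lambda\ge\Omega(f_\lambda)$, inequalities (10), (11) and Lemma 7(a) imply
$$\|h\|_n^2+\lambda\Omega_D(h)\le C\big(\ell_nt^{2s'}+t^{s'}\|h\|_D\big).$$
Insert Lemma 7(b) on the right. The resulting multiple of $\lambda\Omega_D(h)$ can be absorbed on the left, because $t^{s'}(\log n)^{3/2}\to0$. Hence
$$\|h\|_n^2+\lambda\Omega_D(h)\le C\ell_nt^{2s'} .\tag{12}$$
A second use of Lemma 7(b) gives $\|h\|_D^2\le C\ell_nt^{2s'}$. Finally, $\|g-f^*\|_D\le Lt^s$. ∎

### 4.3 The Learned Kernel

The value of the learned kernel at distance $r$ is
$$\bar k(r)=S_\lambda^{-1}\sum_j\|f_j\|_{\mathcal H_{\sigma_j}}e^{-r^2/2\sigma_j^2}.$$
Near $r=0$, a Gaussian kernel falls quadratically and the Laplace kernel $e^{-r}$ falls linearly. The learned kernel behaves like the latter, even when the target is affine.

**Theorem 8.** *Let $f^*$ be expanding, let $\lambda$ be as in Theorem 6, and fix $\delta\in(0,1)$. There are constants $c,C,r_0,C'>0$ such that, for large $n$, with probability at least $1-\delta$, every solution satisfies*
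$$cr\le1-\bar k(r)\le Cr\qquad\text{for all }r\in[C't_n,\,r_0].$$

*Proof.* Run the estimation step above with $s'=d/2+1$, $t=t_n$ and the smooth extension $g$ of $f^*$. By (7), $\Gamma\le Ct_n$, so (12) holds with $\ell_n=1$. Together with (11) and Lemma 7, this gives
$$\|h\|_D\le Ct_n^{d/2+1},\qquad\Omega_D(h)\le Ct_n,\qquad S_\lambda\le\Omega_0+Ct_n .$$
Also $S_\lambda\ge\Omega_0-\Omega_D(h)$, so $S_\lambda\asymp1$. Consequently
$$1-\bar k(r)\asymp U_r:=\sum_jw_r(\sigma_j)\|f_j\|_{\mathcal H_{\sigma_j}} .$$

For small $r\ge t_n$, Lemma 1, (6) and (7) give
$$cU_r\le S_\lambda-\Omega(\varphi_r*f_\lambda)\le Ct_n+C_0r+Cr^{-d/2}\|h\|_D\le Cr .$$
Conversely, $(1+r/\rho)D\subset D+rB$. By (8) and Lemma 2(b),
$$\Omega_0+cr\le\Omega_{D+rB}(g)\le S_\lambda+\Omega_{D+rB}(h)\le\Omega_0+C(t_n+U_r+r^2).$$
Hence $U_r\ge cr$ once $C'$ is large and $r_0$ is small. ∎

## 5. Conclusion

On convex bodies, learning a convex combination of Gaussians saturates at smoothness $d/2+1$. Its best rate on expanding targets is exactly $n^{-(d+2)/(2d+2)}$, which is polynomially slower than the rate of one validated Gaussian.

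We have not determined whether the logarithm at $s=d/2+1$ is necessary. Our results also leave open general Lipschitz domains, prescribed grids of bandwidths, and the nonconvex scheme that selects a single bandwidth.

## Appendix A. [Proofs of Lemmas 1 and 2]

**Lemma 1.** Let $\|f\|_{\mathcal H_\sigma}=1$. Write $f=f'+f''$, where $f'$ carries the frequencies $|\omega|\le\eta/\sigma$. By (2), $\|f'\|^2_{\mathcal H_{\sigma/\eta}}\le e^{1/2}\eta^d$. Fix $\eta$ so that this bound equals $1/16$.

Convolution with $\varphi_t$ contracts every Gaussian RKHS. If $\|f''\|_{\mathcal H_\sigma}\le1/4$, it follows that $\Omega(\varphi_t*f)\le1/2$. Otherwise,
$$\|\varphi_t*f\|_{\mathcal H_\sigma}^2\le1-\tfrac1{16}\inf_{|\omega|>\eta/\sigma}\big(1-\Phi(t\omega)^2\big)\le1-cw_t(\sigma).$$
This proves the first inequality.

For the second, we have both $\|f-\varphi_t*f\|_{\mathcal H_\sigma}\le1$ and
$$\|f-\varphi_t*f\|^2_{\mathcal H_{\sigma/2}}\le C\sup_\omega t^4|\omega|^4e^{-3\sigma^2|\omega|^2/8}\le C(t/\sigma)^4 .$$
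The statements for $\mathcal H$ follow by summing over a representation. ∎

**Lemma 2.** Let $V$ be a finite set such that every point of $-4D$ is within distance one of $V$. With $\Delta_vh=h(\cdot+v)-h$, define
$$R_t(h)=\sum_{v\in V}\|\Delta_{tv}^{d+2}h\|_2 .$$
For $f\in\mathcal H_\sigma$, Plancherel's identity and (2) give
$$R_t(f)\le C\sigma^{d/2}\min(1,t/\sigma)^{d+2}\|f\|_{\mathcal H_\sigma},$$
which implies both stated bounds on $R_t$.

Let $x=x_0+2te$, with $x_0\in D$ and $e\in B$. Choose $v=-4x_0+e'\in V$ with $e'\in B$. For $1\le k\le d+2$, condition (1) gives
$$x+ktv\in(1-4kt)D+(4k-1)tB\subset(1-t)D .$$
Expanding the finite difference, we obtain
$$|h(x)|\le|\Delta^{d+2}_{tv}h(x)|+2^{d+2}\sum_{k=1}^{d+2}\big|(h\mathbf 1_{(1-t)D})(x+ktv)\big| .$$
Summing the right side over $V$ and taking $L^2$ norms proves (a).

On $D+tB$ we have $h=(h-\varphi_t*h)+\varphi_t*(h\mathbf 1_{D+2tB})$. Thus (b) follows from Lemma 1, (5) and (a). ∎

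## Appendix B. [Uniform Bounds on the Noise]

For $a\in\mathbb R^n$ and $u\in\mathcal H$, the reproducing property gives
$$\Big|\sum_ia_iu(x_i)\Big|\le\Omega_D(u)\sup_\sigma(a^\top K_\sigma a)^{1/2}.\tag{13}$$
Following Ying and Campbell (2009) and Lei and Ding (2014), we bound these quadratic forms by chaining.

Condition on the inputs, which may be arbitrary. Put
$$X(\sigma)=\sum_{i<j}\varepsilon_i\varepsilon_jk_\sigma(x_i,x_j),\qquad Y(\sigma)=\sum_{i<j}k_\sigma(x_i,x_j),$$
and extend both to $\sigma\in[0,\infty]$ by continuity. Burkholder's inequality gives $\|\sum\xi_i\|_{L^4}^2\le C\sum\|\xi_i\|_{L^4}^2$ for martingale differences $\xi_i$. Applying it twice yields
$$\Big\|\sum_{i<j}a_{ij}\varepsilon_i\varepsilon_j\Big\|_{L^4}\le Cb^2\Big(\sum_{i<j} a_{ij}^2\Big)^{1/2}.$$

Each kernel entry is nondecreasing in $\sigma$ and lies in $[0,1]$. Hence
$$\|X(\tau)\|_{L^4}\le Cb^2Y(\tau)^{1/2},\qquad\|X(\sigma)-X(\sigma')\|_{L^4}\le Cb^2|Y(\sigma)-Y(\sigma')|^{1/2}.$$
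View $X$ as a continuous function of $Y$, and partition $[Y(0),Y(\tau)]$ dyadically. The largest of the $2^l$ increments at level $l$ has $L^4$ norm at most $Cb^22^{l/4}(2^{-l}Y(\tau))^{1/2}$. Summing over $l$ gives
$$\mathbb E\Big[\sup_{\sigma\le\tau}|X(\sigma)|\ \Big|\ x_1,\dots,x_n\Big]\le Cb^2Y(\tau)^{1/2}.\tag{14}$$

For a Borel set $A$, let $\varepsilon_A$ have entries $\varepsilon_i\mathbf 1_A(x_i)$. Apply (14) to the points in $A$ with $\tau=\infty$, and then to all points using $\mathbb EY(\tau)\le Cn^2\tau^d$. We obtain
$$\mathbb E\sup_\sigma\varepsilon_A^\top K_\sigma\varepsilon_A\le Cb^2n\,\mathbb P(x\in A),\qquad\mathbb E\sup_{\sigma\le\tau}\big|\varepsilon^\top K_\sigma\varepsilon-|\varepsilon|^2\big|\le Cb^2n\tau^{d/2}.\tag{15}$$

## Appendix C. [Proof of Lemma 5]

The case $\theta=0$ follows from Lemma 1. Since the inequality is affine in $\theta$, it suffices to treat $\theta=1$.

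**Step 1: the event.** Write $z=z^{\rm in}+z^{\rm out}$, where $z^{\rm in}$ keeps the points in $(1-t)D$. The remaining layer has probability at most $Ct$. Put
$$Z(\omega)=\sum_jz_je^{\mathrm i\omega\cdot x_j},\qquad Q(\sigma)=z^\top K_\sigma z=\int|Z|^2q_\sigma .$$
We have $|\varepsilon|^2\ge cn$ with probability tending to one. By (13), (15) and Markov's inequality, the following hold for large $n$ with probability at least $1-\delta$:
$$\sup_\sigma Q(\sigma)\le C,\qquad|z^{\rm in}(u)|\le C\Omega_D(u),\qquad|z^{\rm out}(u)|\le C\sqrt t\,\Omega_D(u)\quad(u\in\mathcal H),\tag{16}$$
$$|Q(\sigma)-1|\le(\sigma^{d/2}+n^{-3/2})\log^2n\qquad(\sigma\le1).\tag{17}$$
For (17), take a union bound over the $O(\log n)$ dyadic values $\tau\in[n^{-3/d},1]$. Each fails with probability $O(\log^{-2}n)$.

Let $E(R)=\int_{|\omega|\le R}|Z|^2$. We claim that
$$E(R)\le CR^d\quad(R>0),\qquad E(R)\ge cR^d\quad(R\ge1/t).\tag{18}$$
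The first bound follows from $Q(1/R)\le C$. For the second, take $\sigma=a/R$ with $a$ a large constant. Then $Q(\sigma)\ge1/2$ for large $n$ by (17), whereas
$$\int_{|\omega|>R}|Z|^2q_\sigma\le2^de^{-3a^2/8}Q(\sigma/2)\le1/4 .$$
Thus $\sigma^dE(R)\ge c$, as claimed.

**Step 2: removing part of the noise at each scale.** Let $r=\eta t$, where the constant $\eta\in(0,1)$ is chosen below. The constants in this step do not depend on $\eta$, although the threshold on $n$ may.

Put $r_j=2^{-j}r$ for $0\le j\le J$, where $J$ is the first index with $r_J\le n^{-3/d}$. Define
$$a_j=r_j^{d/2}\log^3n\quad(1\le j\le J),\qquad a_0=1-\sum_{j\ge1}a_j,\qquad\psi=\sum_{j=0}^Ja_j\varphi_{r_j}.$$
For large $n$ we have $a_0\ge1/2$. The characteristic function $\Psi$ of $\psi$ then takes values in $[0,1]$. We claim that every $f\in\mathcal H$ satisfies
$$\Omega(\varphi_t*f)+t^{1/4}N_r(\varphi_r*f)+z(f-\psi*f)+R_r(f)\le(1+1/n)\,\Omega(f).\tag{19}$$
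The left side is positively homogeneous and countably subadditive. It therefore suffices to bound it by $1+1/n$ when $\|f\|_{\mathcal H_\sigma}=1$.

*Case $\sigma\ge\sqrt\eta\,t$.* By Lemmas 1 and 2 and (16), the last three terms total at most $C(r/\sigma)^2\le C\eta\,w_t(\sigma)$. The first term is at most $1-cw_t(\sigma)$. A small $\eta$ suffices.

*Case $\sigma<\sqrt\eta\,t$.* Put
$$\kappa=(\sigma/t)^{d/2},\qquad m(\omega)=(1+t|\omega|)^{-d},\qquad\alpha=(2\pi)^{-d/2}|\hat f|/q_\sigma,\qquad\beta=(1-\Psi)|Z| .$$
Unmarked norms and inner products in this case are those of $L^2(q_\sigma)$, so $\|\alpha\|=1$.

Fourier inversion gives $z(f-\psi*f)\le\langle\alpha,\beta\rangle$. By (5) and $N_r\le\Omega$, the first two terms of (19) total at most
$$C(1+t^{1/4}\eta^{-3d/2})\,t^{-d/2}\|m\hat f\|_2\le C\kappa\|m\alpha\|$$
for large $n$. Summing the upper bound in (18) over dyadic shells gives $\|m\beta\|\le C\kappa$. With $e=m\alpha/\|m\alpha\|$, the first three terms of (19) are therefore at most
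$$\langle\alpha,\ \beta+C\kappa me\rangle\le\|\beta+C\kappa me\|\le\big(\|\beta\|^2+C_1\kappa^2\big)^{1/2}.$$

Next, $(1-\Psi)^2\le1-\Psi$. Restrict the integral of $\Phi(r_j\omega)|Z|^2q_\sigma$ to $|\omega|\le1/\max(r_j,\sigma)$ and use the lower bound in (18). This gives
$$\|\beta\|^2\le Q(\sigma)-G,\qquad G=c\sum_{j=0}^Ja_j\min(1,\sigma/r_j)^d .$$
Now use $\sqrt a\le(1+a)/2$, inequality (17) and $R_r(f)\le C\sigma^{d/2}$. For large $n$, the left side of (19) is at most
$$1+\tfrac12\big[C_1\kappa^2+2\sigma^{d/2}\log^2n+n^{-3/2}\log^2n-G\big].$$

Since $\kappa^2<\eta^{d/2}$, the term $j=0$ of $G$ is at least $(c/2)\eta^{-d/2}\kappa^2$. Fix $\eta$ so small that this is at least $(C_1+1)\kappa^2$. It remains to account for $2\sigma^{d/2}\log^2n$. For large $n$:

- If $\sigma\ge r$, it is at most $\eta^d\le\kappa^2$.
- If $r_j\le\sigma<2r_j$ for some $1\le j\le J$, it is at most the $j$th term of $G$.
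- If $\sigma<r_J$, it is at most $2n^{-3/2}\log^2n$.

The bracket is thus at most $3n^{-3/2}\log^2n$, which proves (19).

**Step 3: the removed part.** Constants may now depend on $\eta$. With $h=f-g$,
$$z(h)=z(f-\psi*f)-z(g-\psi*g)+z^{\rm in}(\psi*h)+z^{\rm out}(\psi*h).\tag{20}$$
By (16), Lemma 1 and (7), $|z(g-\psi*g)|\le Ct^2$.

On $(1-t)D$ we have $\psi*h=\psi*(h\mathbf 1_D)$. Thus (5) and (16) give
$$|z^{\rm in}(\psi*h)|\le C(r^{-d/2}+\log^4n)\|h\|_D\le Ct^{-d/2}\|h\|_D .$$
The same two inequalities give
$$|z^{\rm out}(\psi*h)|\le C\sqrt t\,\big[\Omega_D(\varphi_r*h)+\|h\|_{D+rB}\log^4n\big].$$

Apply Lemma 2 at scale $r$, using part (b) for $\varphi_r*h$ and part (a) for $h$. We have $\|\varphi_r*h\|_{(1-r)D}\le\|h\|_D$ and $N_r(\varphi_r*g)+R_r(g)\le Ct^2$. Since $\sqrt t=o(t^{1/4})$ and $\sqrt t\log^4n\to0$, we obtain for large $n$
$$|z^{\rm out}(\psi*h)|\le t^{1/4}N_r(\varphi_r*f)+R_r(f)+C\big(t^2+t^{-d/2}\|h\|_D\big).$$
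Substituting these bounds into (20) and applying (19) proves the lemma. ∎

## Appendix D. [Proof of Lemma 7]

**(a)** Let $W(\sigma)=n^{-1}(\varepsilon^\top K_\sigma\varepsilon)^{1/2}$. Chebyshev's inequality gives $|\varepsilon|^2\le2nb^2$ with probability tending to one. By (15), there are constants $\tau,a>0$ such that, for large $n$, with probability at least $1-\delta/2$,
$$W(\sigma)\le2b/\sqrt n\quad(\sigma\le\tau),\qquad W(\sigma)\le ab/\sqrt n\quad(\sigma>0).$$

Let $\|f\|_{\mathcal H_\sigma}\le1$. If $\sigma\le\tau$, then $f-\varphi_r*f$ lies in the unit ball of $\mathcal H_\sigma$. If $\sigma>\tau$, its penalty is at most $C(r/\tau)^2$ by Lemma 1. Choose $r\le\min(\tau,t_0)$ with $Ca(r/\tau)^2\le2$. Summing over a representation of $h$ gives
$$|\langle\varepsilon,h-\varphi_r*h\rangle_n|\le2bn^{-1/2}\Omega(h).$$

On $D$, the function $\varphi_r*h$ equals $\varphi_r*(h\mathbf 1_{D+rB})$. By (5) and Lemma 2(a), the latter has a representation with bandwidths at most $r\le\tau$ and cost at most $C(r^{-d/2}\|h\|_D+\Omega(h))$, where $C$ depends only on $D$. This proves (a) with $\Omega$ in place of $\Omega_D$. Taking the infimum over the functions equal to $h$ on $D$ gives (a).

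**(b)** We use the following consequence of Theorem 1 of Srebro et al. (2010). Let a class of $[-1,1]$-valued functions have Rademacher complexity at most $\mathfrak R_n$ on every sample of size $n$. Then, with probability at least $1-\delta/2$, every $h$ in the class satisfies
$$\mathbb Eh(x)^2\le2\|h\|_n^2+C\big(\mathfrak R_n^2\log^3n+\log(2/\delta)/n\big).$$
For the class $\{h:\Omega_D(h)\le1\}$, inequalities (13) and (14) with Rademacher signs give $\mathfrak R_n\le C/\sqrt n$. Part (b) follows by homogeneity and the lower bound on the density. ∎
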